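# Tensor Products of Best N Term Approximation Spaces Beyond the Besov Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_s^\alpha$ be the best $N$ term approximation spaces of a wavelet basis of $L_2([0,1])$, where $\alpha>\frac12$, $q^{-1}=\alpha+\frac12$ and $q\le s\le\infty$. We prove that the quasi-norm of Nitsche's tensor product $A_{s_1}^\alpha\otimes_q\cdots\otimes_qA_{s_d}^\alpha$ is a cross-norm up to constants if and only if
$$\sum_{j=1}^d(1-q/s_j)\le1,$$
and otherwise we find the exact logarithmic order of the failure. In particular, $A_s^\alpha$ is placid only for $s=q$. The tensor product wavelets are unconditional if and only if at most one $s_j$ exceeds $q$. For the Lorentz spaces $L_{q,s_j}([0,1])$, $q\le s_j<\infty$, the displayed inequality decides a dichotomy: if it holds, the tensor product is a lattice of functions, and if it fails, the tensor product is $\{0\}$.

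*AMS classification:* 41A65, 46A16, 46M05.

*Key words and phrases:* Best $N$ term approximation, Quasi-Banach tensor products, Placid spaces, Lorentz spaces.

## 1. Introduction

This paper is concerned with tensor products of the spaces $A_s^\alpha$ of functions that can be approximated in $L_2([0,1])$ at rate $\alpha$ by $N$ wavelets. For $\alpha>\frac12$ these spaces are not locally convex. Put $q^{-1}=\alpha+\frac12$. Nitsche [9] introduced a tensor product $\otimes_q$ and showed that the tensor powers of the Besov space $A_q^\alpha$ are the approximation spaces of the tensor product basis. His construction uses a weak form of the Hahn–Banach theorem, which he calls *placidity*. He conjectured that some $q$-quasi-Banach spaces lack it.

The Besov space is one end of a scale. All the spaces $A_s^\alpha$ with $q\le s\le\infty$ are $q$-quasi-Banach spaces, including the space $A_\infty^\alpha$ defined by the error bound $\mathcal O(N^{-\alpha})$. We ask how far along this scale the construction works. The tensor quasi-norm is the cost of the cheapest representation as a sum of products, so the basic question is the following.

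*Can a product $f_1\otimes\cdots\otimes f_d$, with $f_j\in A_{s_j}^\alpha$, be rewritten as a sum of products that is much cheaper than the product itself?*

The answer depends only on
$$\Theta=\theta_1+\cdots+\theta_d,\qquad\theta_j=1-q/s_j .$$
If $\Theta\le1$, at most a constant factor can be saved. If $\Theta>1$, the largest saving for factors with $N$ terms has exact order $(\log N)^{(\Theta-1)/q}$ (Theorem 2). Thus $s=q$ is the only index that works in every dimension. We also show that placidity is necessary, as well as sufficient, for having a cross-norm up to a constant with all partners (Theorem 1). Hence every $A_s^\alpha$ with $s>q$ confirms Nitsche's conjecture. The description of the tensor product by the moduli of the wavelet coefficients is more fragile: it is lost as soon as two of the $s_j$ exceed $q$ (Theorem 3).

The coefficient space of $A_s^\alpha$ is the Lorentz space $\ell_{q,s}$. For the function spaces $L_{q,s}([0,1])$, $q\le s<\infty$, the logarithmic loss becomes a complete collapse. If $\Theta>1$, every bounded $d$-linear map into a $q$-quasi-Banach space is zero. If $\Theta\le1$, the tensor product is a lattice of functions, although its definition involves no order (Theorems 4 and 5).

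Turpin [14] proved that the tensor product of two $q$-quasi-Banach spaces carries a tensor $r$-quasi-norm with $1/r=2/q-1$, and raised the problem of whether $r=q$ is possible. The closest earlier result is Kalton's negative answer [6]. Together with [9, Theorem 4], it already implies that some space is not placid. Kalton's argument uses vector-valued analytic functions and quotients such as $L_q/H_q$. These quotients are not *natural*, that is, they embed in no $\ell_\infty$-sum of $L_p$-spaces; see [7]. Lorentz spaces are natural. Our results therefore show that Turpin's problem has a negative answer among natural spaces, indeed among classical rearrangement invariant spaces, and they give the exact threshold for any number of factors.

On the positive side, products with $L_q$ go back to Vogt [15]. Products of Besov spaces and other quasi-Banach spaces are studied in [12], [4]. The recent paper [16] treats embedding questions for projective products of Lorentz spaces with first index at least one. The inequality $\Theta\le1$ is familiar from estimates for pointwise products in Lorentz spaces [10], [11]. Those estimates concern particular target spaces. Our main task is to exclude all $q$-quasi-Banach targets at once, and we do so by an explicit decomposition of the constant function.

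## 2. Approximation Spaces and Lorentz Quasi-Norms

Scalars are real. Throughout, $0<q<1$, $\alpha=q^{-1}-\frac12$, $d\ge2$, and all indices $s,s_j$ lie in $[q,\infty]$. Constants in $\lesssim$ and $\sim$ may depend on these parameters and on the basis. A *$q$-quasi-norm* is a quasi-norm with $\|x+y\|^q\le\|x\|^q+\|y\|^q$.

Let $\{\psi_k:k\in\mathbf N\}$ be a Riesz basis of $L_2([0,1])$, for example a wavelet basis. Let $\sigma_N(f)$ be the $L_2$-distance from $f$ to the linear combinations of at most $N$ basis functions. The space $A_s^\alpha$ consists of all $f$ with $(N^{\alpha-1/s}\sigma_N(f))_N\in\ell_s$. The coefficient map is an isomorphism of $A_s^\alpha$ onto $\ell_{q,s}$; see [1, Theorem 4]. The same holds for the tensor product basis of $L_2([0,1]^d)$. We identify functions with their coefficient sequences.

On a $\sigma$-finite measure space $(\Omega,\mu)$ we use the quasi-norm
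$$\|f\|_{q,s}^q:=c_s\Big\|\lambda^q\int_\Omega\min(1,|f|/\lambda)\,d\mu\Big\|_{L_{s/q}((0,\infty),\,d\lambda/\lambda)},\tag{1}$$
with $c_s$ chosen so that $\|1_E\|_{q,s}^q=\mu(E)$. The right side is monotone in $|f|$, countably subadditive, and proportional to $\mu$. Moreover, $\|f\|_{q,s}\le\|f\|_{q,q}=\|f\|_q$. Setting
$$a_k(f):=2^{kq}\mu\{2^k\le|f|<2^{k+1}\},\qquad k\in\mathbf Z,$$
we have
$$\|f\|_{q,s}^q\sim\|a(f)\|_{\ell_{s/q}}.\tag{2}$$
Indeed, for $\lambda\sim2^m$ the function inside the norm in (1) is comparable to
$$\sum_ka_k(f)\min\big(2^{(m-k)q},2^{(k-m)(1-q)}\big),$$
which is a convolution with a positive summable kernel. So (1) defines a $q$-quasi-norm equivalent to the usual quasi-norm of $L_{q,s}$. The existence of such a quasi-norm is known; see [5]. We equip $A_s^\alpha$ with (1) for counting measure.

**Lemma 1.** *Let $q\le t\le s$, and let the sequence $x$ have at most $N\ge2$ nonzero entries. Then*
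$$\|x\|_{q,s}^q\lesssim\|x\|_{q,t}^q\lesssim(\log N)^{q/t-q/s}\|x\|_{q,s}^q.$$

**Proof.** The first inequality follows from (2). Let $k_0$ be the largest index with $a_{k_0}(x)\ne0$. Then $a_{k_0}\ge2^{k_0q}$, while $a_k\le N2^{kq}$ for all $k$. Hence the $a_k$ with $k<k_0-q^{-1}\log_2N$ have sum $\lesssim a_{k_0}$. Apply Hölder's inequality to the remaining $\mathcal O(\log N)$ terms. ■

The next estimate is of the classical type found in [10].

**Lemma 2.** *If $\Theta\le1$, then on any product of $\sigma$-finite measure spaces*
$$\|f_1\otimes\cdots\otimes f_d\|_{q,\infty}\lesssim\prod_j\|f_j\|_{q,s_j}.$$

**Proof.** Splitting each factor into dyadic level sets gives
$$a_m(f_1\otimes\cdots\otimes f_d)\lesssim\sum_{r=0}^{d-1}\big(a(f_1)*\cdots*a(f_d)\big)_{m-r}.$$
For $\Theta\le1$, Young's inequality gives $\ell_{s_1/q}*\cdots*\ell_{s_d/q}\subset\ell_\infty$. ■

We also need a change of density that turns a given function into a constant. It takes the place of a norming functional.

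**Lemma 3.** *For every nonzero $f\in L_{q,s}(\mu)$ there is a finite measure $\nu\ll\mu$, concentrated on $\{f\ne0\}$, such that*
$$\nu(\Omega)\gtrsim\|f\|_{q,s}^q\qquad\text{and}\qquad\|g/f\|_{L_{q,s}(\nu)}\lesssim\|g\|_{L_{q,s}(\mu)}\quad\text{for all }g.$$

**Proof.** Put $p=s/q$ and $E_k=\{2^k\le|f|<2^{k+1}\}$. Choose a finitely supported sequence $w\ge0$ with $\|w\|_{\ell_{p'}}\le1$ and $\sum_kw_ka_k(f)\ge\frac12\|a(f)\|_{\ell_p}$. The measure $d\nu=\sum_kw_k2^{kq}1_{E_k}\,d\mu$ has the required mass.

Given $g$, let
$$c_{k,m}=2^{(k+m)q}\mu\big(E_k\cap\{2^m\le|g/f|<2^{m+1}\}\big).$$
These sets are disjoint, and $2^{k+m}\le|g|<2^{k+m+2}$ on them. Therefore $\sum_{k+m=r}c_{k,m}\le a_r(g)+a_{r+1}(g)$. With respect to $\nu$ we have $a_m(g/f)=\sum_kw_kc_{k,m}$. By Hölder's inequality,
$$\|a(g/f)\|_{\ell_p}\le\|c\|_{\ell_p(\mathbf Z^2)}\le2\|a(g)\|_{\ell_p}.\qquad■$$

## 3. The Tensor Quasi-Norm and Placidity

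For $q$-quasi-Banach spaces $X_1,\dots,X_d$ and $z$ in their algebraic tensor product, set
$$\pi(z)^q:=\inf\Big\{\sum_{i=1}^n\prod_{j=1}^d\|x_{j,i}\|^q:\ z=\sum_{i=1}^nx_{1,i}\otimes\cdots\otimes x_{d,i}\Big\}.$$
We call the sum being minimized the *cost* of the representation. For two factors this is the functional used in [9]. To see this, note that $\sup_{\|\lambda\|_q\le1}\|\sum\lambda_iy_i\|=\max_i\|y_i\|$ and normalize the $y_i$. Iteration gives the formula for $d$ factors.

The function $\pi$ is the largest $q$-seminorm with $\pi(x_1\otimes\cdots\otimes x_d)\le\prod\|x_j\|$. We write $X_1\otimes_q\cdots\otimes_qX_d$ for the completion modulo the null space of $\pi$. Every bounded $d$-linear map into a $q$-quasi-Banach space factors through this space.

For the spaces $A_{s_j}^\alpha$ the null space is trivial, since the coefficient functionals are continuous. Coordinate projections are contractions. Hence, for a tensor supported in a product of index sets, $\pi$ can be computed with factors supported in those sets.

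**Definition 1** ([9]). A $q$-quasi-Banach space $X$ is *placid with constant $C$* if, given any $x,x_1,\dots,x_n\in X$, some linear functional $\varphi$, continuous or not, satisfies
$$\varphi(x)=\|x\|,\qquad\sum_i|\varphi(x_i)|^q\le C\sum_i\|x_i\|^q.$$

**Theorem 1.** *$X$ is placid with constant $C$ if and only if*
$$\|x\|^q\|y\|^q\le C\,\pi(x\otimes y)^q\tag{3}$$
*for every $q$-quasi-Banach space $Y$ and all $x\in X$, $y\in Y$.*

**Proof.** The forward implication is the argument of [9]. Let $x\otimes y=\sum x_i\otimes y_i$ with $\|y_i\|=1$, and choose $\varphi$ as in Definition 1. Then $\|x\|y=\sum\varphi(x_i)y_i$, and (3) follows.

Conversely, let $x\ne0$ and $x_1,\dots,x_n$ be given. Define
$$Y=\ell_q^n\big/\{(\varphi(x_i))_i:\ \varphi\text{ linear},\ \varphi(x)=0\}.$$
Let $y_i$ be the image of the $i$th unit vector, so that $\|y_i\|\le1$. The vectors $(\varphi(x_i))_i$ with $\varphi(x)=1$ form a single coset $y\in Y$. We have $\sum\varphi(x_i)y_i=\varphi(x)y$ for every $\varphi$, which means that $\sum x_i\otimes y_i=x\otimes y$. Now (3) gives
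$$\|x\|^q\min_{\varphi(x)=1}\sum_i|\varphi(x_i)|^q=\|x\|^q\|y\|^q\le C\sum_i\|x_i\|^q.$$
Multiply a minimizing $\varphi$ by $\|x\|$. ■

## 4. A Decomposition of the Constant Function

A function with $n$ geometrically separated levels of equal $L_q$-mass is cheap in $L_{q,s}$. In a product of such functions, however, only some combinations of levels have the desired height. We arrange that the other combinations pile up when many products are added. Since $m$ equal contributions at one point have $L_q$-mass proportional to $m^q$ rather than $m$, they become negligible. The arrangement uses Hermite interpolation over a finite field, the device behind Faure's low discrepancy sequences [2].

**Lemma 4.** *For every $\varepsilon>0$ there is an integer $b$ with the following property. For each $n\ge1$ there are a set $\Omega_n$ of $nb^{4n}$ points, with uniform probability measure, and a function $U$ on $\Omega_n^d$ such that*
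$$\|1-U\|_q^q\le\varepsilon,\qquad\pi(U)^q\lesssim n^{1-\Theta}.$$
*Here $\pi$ refers to the spaces $L_{q,s_j}(\Omega_n)$.*

**Proof.** Let $b>d$ be prime. Let $\mathcal P_L$ be the set of the $b^L$ polynomials in $\mathbf F_b[T]$ of degree less than $L$. For $l\in\{0,\dots,2n\}^d$, $L\ge0$ and $x\in\mathcal P_{2n}^d$, write $|l|=\sum l_j$ and
$$H_{l,L}(x)=b^{(|l|-L)/q}\,\#\{P\in\mathcal P_L:\ P\equiv x_j\bmod(T-j)^{l_j},\ j=1,\dots,d\}.$$
By the Chinese remainder theorem, the linear map sending $P$ to its $d$ residues is surjective if $|l|\le L$ and injective if $|l|\ge L$. In the first case the count is always $b^{L-|l|}$. In the second it is $1$ on a fraction $b^{L-|l|}$ of the points and $0$ elsewhere. Hence
$$H_{l,L}\equiv1\ \text{ if }|l|=L,\qquad\|H_{l,L}\|_q^q=b^{-(1-q)(L-|l|)_+}\ \text{ in all cases.}\tag{4}$$

Take $\Omega_n=\{0,\dots,n-1\}\times\mathcal P_{2n}\times\mathcal P_{2n}$, and denote points of the $j$th copy by $(\omega_j,x_j,y_j)$. For a shift $\tau\in\{0,\dots,n-1\}$ define *levels* in $\{0,\dots,n-1\}$ by
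$$k_j=\omega_j\quad(j<d),\qquad k_d=(\omega_d+\tau)\bmod n.$$
For polynomials $P,Q$, let $u_j^{\tau,P,Q}(\omega_j,x_j,y_j)$ equal $b^{(n+k_j)/q}$ if
$$P\equiv x_j\bmod(T-j)^{2k_j}\qquad\text{and}\qquad Q\equiv y_j\bmod(T-j)^{n-k_j},$$
and zero otherwise. With $K$ running through $\{0,n,\dots,(d-1)n\}$, set
$$U=\sum_{\tau,K}b^{-(dn+K)/q}\sum_{P\in\mathcal P_{2K}}\ \sum_{Q\in\mathcal P_{dn-K}}u_1^{\tau,P,Q}\otimes\cdots\otimes u_d^{\tau,P,Q}.$$

We first estimate the cost. For each $k=0,\dots,n-1$, the function $u_j^{\tau,P,Q}$ takes the value $b^{(n+k)/q}$ with probability $n^{-1}b^{-n-k}$. These values lie in different dyadic intervals. By (2),
$$\|u_j^{\tau,P,Q}\|_{q,s_j}^q\lesssim n^{q/s_j-1}=n^{-\theta_j}.$$
There are $dn$ pairs $(\tau,K)$, and for each of them there are $b^{dn+K}$ pairs $(P,Q)$. Thus $\pi(U)^q\lesssim n^{1-\Theta}$.

Next we estimate the error. Carrying out the sums over $P$ and $Q$ gives
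$$U(\omega,x,y)=\sum_{\tau,K}H_{2k,\,2K}(x)\,H_{(n-k_j)_j,\,dn-K}(y),$$
where $k$ is determined by $\omega$ and $\tau$. Fix $\omega$. Exactly one pair $(\tau,K)$ satisfies $|k|=K$, and by (4) its term is identically $1$. For any other pair, the mean over $(x,y)$ of the $q$th power of the term is
$$b^{-2(1-q)(K-|k|)_+}\,b^{-(1-q)(|k|-K)_+}\le b^{-(1-q)\,\left||k|-K\right|}.$$
For fixed $K$, different shifts give different values of $|k|-K$. Therefore
$$\|1-U\|_q^q\le2d\sum_{r\ge1}b^{-(1-q)r}=\frac{2d}{b^{1-q}-1},$$
which is at most $\varepsilon$ for large $b$. ■

## 5. Tensor Products of Approximation Spaces

In this section and the next, $\pi$ refers to $A_{s_1}^\alpha,\dots,A_{s_d}^\alpha$. Let $g_N=\psi_1+\cdots+\psi_N$, so that $\|g_N\|_{q,s}^q=N$ for every $s$.

**Theorem 2.**

(i) *If $\Theta\le1$, then $\pi(f_1\otimes\cdots\otimes f_d)\sim\prod_j\|f_j\|_{q,s_j}$ for all $f_j\in A_{s_j}^\alpha$. The same holds for the spaces $L_{q,s_j}$ over any $\sigma$-finite measures.*

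(ii) *If $\Theta>1$ and each $f_j$ has at most $N\ge2$ nonzero coefficients, then*
$$\pi(f_1\otimes\cdots\otimes f_d)^q\gtrsim(\log N)^{1-\Theta}\prod_j\|f_j\|_{q,s_j}^q.$$
*This order is attained:*
$$\pi(g_N\otimes\cdots\otimes g_N)^q\sim N^d(\log N)^{1-\Theta}.$$

**Proof.** (i) Only the lower bound needs proof, and we may assume that all $f_j\ne0$. Choose $\nu_j$ for $f_j$ by Lemma 3. By Lemmas 2 and 3, the map
$$(h_1,\dots,h_d)\mapsto(h_1/f_1)\otimes\cdots\otimes(h_d/f_d)\in L_{q,\infty}(\nu_1\times\cdots\times\nu_d)$$
is bounded, uniformly in the $f_j$. Its target is a $q$-quasi-Banach space, and it sends $(f_1,\dots,f_d)$ to $1$. Hence
$$\pi(f_1\otimes\cdots\otimes f_d)^q\gtrsim\prod_j\nu_j(\Omega)\gtrsim\prod_j\|f_j\|_{q,s_j}^q.$$

(ii) Define $t_j\in[q,s_j]$ by $1-q/t_j=\theta_j/\Theta$. Part (i) applies to these indices. Consider a representation of $f_1\otimes\cdots\otimes f_d$ whose factors are supported in the supports of the $f_j$. By Lemma 1, its cost for the indices $t_j$ is $\lesssim(\log N)^{\Theta-1}$ times its cost for the indices $s_j$. This proves the lower bound.

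For the upper bound put $\beta=\Theta-1$ and
$$\gamma_M=M^{-d}\pi(g_M\otimes\cdots\otimes g_M)^q\le1.$$
Equivalently, $\gamma_M$ is $\pi(1)^q$ for the Lorentz spaces over the uniform probability on $M$ points.

Apply Lemma 4 with $\varepsilon=2^{-\beta-1}$, and split every point of $\Omega_n$ into $M$ equal parts. This does not change the cost of a representation of $U$. The function $1-U$ becomes a combination of indicators of cubes with $M$ points per side. Each of these indicators has $\pi^q\le\gamma_M(\#\Omega_n)^{-d}$. Consequently
$$\gamma_{M\,\#\Omega_n}\le Cn^{-\beta}+2^{-\beta-1}\gamma_M.$$
Set $M_0=1$ and $M_r=M_{r-1}\,\#\Omega_{2^r}$. Then $\log M_r\lesssim2^r$ and
$$2^{r\beta}\gamma_{M_r}\le C+\tfrac12\,2^{(r-1)\beta}\gamma_{M_{r-1}}.$$
It follows that $\gamma_{M_r}\lesssim2^{-r\beta}$.

Finally, let $M_r\le N<M_{r+1}$. Partition $\{1,\dots,N\}$ into at most $2N/M_r$ sets of size at most $M_r$. This gives $\gamma_N\le2^d\gamma_{M_r}\lesssim(\log N)^{-\beta}$. ■

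No other choice of $q$-quasi-norm avoids this loss.

**Corollary 1.** *The following are equivalent:*

(a) *$\Theta\le1$;*

(b) *the algebraic tensor product of the $A_{s_j}^\alpha$ has a $q$-quasi-norm with $\|f_1\otimes\cdots\otimes f_d\|\sim\prod_j\|f_j\|_{q,s_j}$;*

(c) *the product map from $A_{s_1}^\alpha\times\cdots\times A_{s_d}^\alpha$ into $A_\infty^\alpha(L_2([0,1]^d))$, formed with the tensor product basis, is bounded.*

**Proof.** Theorem 2 and Lemma 2 show that (a) implies (b) and (c). By maximality of $\pi$, each of (b) and (c) implies $\pi(g_N\otimes\cdots\otimes g_N)^q\gtrsim N^d$. This excludes $\Theta>1$. ■

For equal indices $s_j=s$, condition (a) reads $s\le qd/(d-1)$.

**Corollary 2.** *For $q<s\le\infty$, the space $A_s^\alpha$ is not placid. The best placidity constant of its subspace $\operatorname{span}\{\psi_1,\dots,\psi_N\}$, $N\ge2$, is $\sim(\log N)^{1-q/s}$.*

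**Proof.** For the lower bound use Theorem 1 with $Y=A_\infty^\alpha$ and $x=y=g_N$, together with Theorem 2(ii). The upper bound follows from Lemma 1, because $\ell_q$ is placid with constant $1$ [9, Lemma 1]. ■

## 6. Unconditionality of the Tensor Product Basis

Let $\kappa(N)$ be the least constant such that $\pi(hz)^q\le\kappa(N)\pi(z)^q$ for all coefficient arrays $z$ on $\{1,\dots,N\}^d$ and all arrays of signs $h$. The tensor product wavelets are *unconditional* if $\kappa(N)$ is bounded.

A *box* is a product of $d$ sets, called its sides. A finite box is *$R$-wide* if at least two of its sides have more than $R$ elements. We first show that wide boxes cannot reproduce a generic pattern of signs.

**Lemma 5.** *For $A\ge1$ and $N\ge2$ there is a positive integer $R\le(CA)^C\log N$, with $C=C(q,d)$, such that the following holds. Every nonempty box $I\subset\{1,\dots,N\}^d$ carries signs $h$ for which*
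$$\|(\#I)^{-1/q}h-G\|_{\ell_q(I)}^q\ge\tfrac1{24}$$
*whenever $G=\sum_\nu c_\nu1_{B_\nu}$ is a countable sum with $R$-wide boxes $B_\nu\subset I$, coefficients $c_\nu\in\pm2^{\mathbf Z}$, and $\sum_\nu|c_\nu|^q\#B_\nu\le A$.*

**Proof.** Put $M=\#I$, $\eta=M^{-1/q}$ and $\Lambda=(24A)^{1/\min(q,1-q)}$. We split $G$ into three parts.

- The boxes with $|c_\nu|>\Lambda\eta$ cover at most $A\Lambda^{-q}M\le M/24$ points.
- The sum of the terms with $|c_\nu|<\eta/\Lambda$ has $\ell_1$-norm at most $A\Lambda^{q-1}\eta M$. Its modulus is therefore at least $\eta/2$ on at most $M/12$ points.
- The remaining terms have $\sum\#B_\nu\le A\Lambda^qM$. Call their sum $G_0$.

Suppose $\|\eta h-G\|_q^q<1/24$. Then $|\eta h-G|\ge\eta/2$ on at most $M/12$ points. Hence $h=\operatorname{sgn}G_0$ on at least $3M/4$ points. For fixed $G_0$ and random signs, this has probability at most $e^{-M/8}$ by Hoeffding's inequality.

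We count the possible $G_0$. Encode each term by its coefficient, followed by the elements of its sides, each tagged with its direction. This uses an alphabet of at most $D=dN+4\log_2\Lambda+2$ letters. Every side of an $R$-wide box $B$ has at most $\#B/R$ elements. The whole word thus has length at most $(d+1)A\Lambda^qM/R$. Choose
$$R=\lceil10(d+1)A\Lambda^q\log(D+1)\rceil.$$
Then there are at most $e^{M/10}$ words. Since $e^{M/10}e^{-M/8}<1$, some $h$ works for all $G$. ■

**Theorem 3.** *Let $\delta=\Theta-\max_j\theta_j$. For $N\ge16$,*
$$\Big(\frac{\log N}{\log\log N}\Big)^\delta\lesssim\kappa(N)\lesssim(\log N)^\delta.$$
*In particular, the tensor product wavelets are unconditional if and only if at most one $s_j$ exceeds $q$.*

**Proof.** Assume that $\theta_d$ is the largest $\theta_j$. The $q$-quasi-norm given by
$$\rho(z)^q=\sum_{k_1,\dots,k_{d-1}}\|z(k_1,\dots,k_{d-1},\cdot)\|_{q,s_d}^q$$
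is invariant under changes of sign, and $\pi\le\rho$. Lemma 1, applied to simple tensors, gives $\rho^q\lesssim(\log N)^\delta\pi^q$. This proves the upper bound.

For the lower bound let $n=\lfloor\log_2N\rfloor-1$ and $I_k=\{2^k,\dots,2^{k+1}-1\}$, $1\le k\le n$. Put
$$v=\sum_k2^{-k/q}1_{I_k},\qquad V=v\otimes\cdots\otimes v.$$
By (2), $\pi(V)^q\lesssim n^{d-\Theta}$. On each of the $n^d$ blocks $I=I_{k_1}\times\cdots\times I_{k_d}$ we have $V=(\#I)^{-1/q}$.

Let $x$ be a vector supported in $\bigcup I_k$. Expanding its entries in binary writes $x$ as a sum of *pieces* $\pm2^m1_E$ with $E\subset I_k$, one for each $m$, $k$ and sign. Assign to a piece the *mass* $2^{mq}\#E$, and call it *short* if $\#E\le R$, for an integer $R\ge1$ fixed below. For fixed $m$, the sets $E$ are disjoint subsets of $\{|x|\ge2^m\}$, and the short ones have at most $2nR$ points in all. The total mass is thus $\lesssim\|x\|_q^q$. The mass of the short pieces is $\lesssim\|x'\|_q^q$, where $x'$ keeps the $2nR$ largest entries of $x$ in modulus. By Lemma 1,
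$$\text{total mass}\lesssim n^{\theta_j}\|x\|_{q,s_j}^q,\qquad\text{short mass}\lesssim(\log(2nR))^{\theta_j}\|x\|_{q,s_j}^q.\tag{5}$$

Multiplying out, a representation of cost $\Gamma\le n^d$ with such factors becomes a sum of terms $c_\nu1_{B_\nu}$, each box lying in one block. By (5),
$$\sum_\nu|c_\nu|^q\#B_\nu\le A:=C_0n^{2d}$$
for a fixed $C_0\ge1$. Choose $R$ for this $A$ by Lemma 5, so that $\log(2nR)\lesssim\log n$. On every block choose the signs $h$ given by that lemma.

Consider a representation of $hV$ of cost $\Gamma\le n^d$. By Lemma 5, the boxes that are not $R$-wide have mass at least $1/24$ in every block. In such a box at least $d-1$ sides come from short pieces. So (5) gives
$$n^d\lesssim\Gamma\sum_jn^{\theta_j}(\log n)^{\Theta-\theta_j}\lesssim\Gamma\,n^{\theta_d}(\log n)^\delta.$$
The resulting lower bound on $\Gamma$ also holds if $\Gamma>n^d$. Hence $\pi(hV)^q\gtrsim n^{d-\theta_d}(\log n)^{-\delta}$. Dividing by $\pi(V)^q$ completes the proof. ■

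**Remark 1.** We have not determined whether the factor $\log\log N$ in Theorem 3 is needed. It does not affect the criterion for unconditionality.

## 7. Tensor Products of Function Spaces

Lemma 5 relies on the fact that a coordinate cannot be subdivided. Over a nonatomic measure the outcome is the opposite of Theorem 3. We prove this for a class of spaces that includes the Lorentz spaces above.

**Definition 2.** A $q$-quasi-norm on the simple functions on $[0,1]$ is *divisible* if it is monotone in $|f|$, satisfies $\|1\|=1$, and has $\|g\|^q=t\|f\|^q$ whenever $0<t\le1$ and
$$|\{|g|>\lambda\}|=t\,|\{|f|>\lambda\}|\qquad\text{for all }\lambda>0.$$
The completion is called a *divisible space*.

**Examples.** The quasi-norms (1) are divisible. We denote the completion by $L_{q,s}^\circ$. For $s<\infty$ it equals $L_{q,s}([0,1])$.

Let $X_1,\dots,X_d$ be divisible. A *step function* on $[0,1]^d$ is a finite combination of indicators of boxes with measurable sides. Step functions are dense in the tensor product. For them, $\pi$ can be computed with simple factors. Indeed, the product map into the completion for the restricted infimum extends contractively to $X_1\times\cdots\times X_d$.

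Put $\gamma=\pi(1)^q\le1$. For step functions,
$$\pi(F)^q\le\gamma\|F\|_q^q.\tag{6}$$
To see this, let $E$ be a box of positive measure. Choose maps from its sides to $[0,1]$ that carry normalized measure to Lebesgue measure. Composing a representation of $1$ with these maps gives $\pi(1_E)^q\le\gamma|E|$. Now decompose $F$ over disjoint boxes.

**Lemma 6.** *If $F,G$ are step functions with $|G|\le|F|$, then $\pi(G)^q\le C_q\pi(F)^q$, where $C_q=2/(2^q-1)$.*

**Proof.** We first show that, for every box $E=E_1\times\cdots\times E_d$,
$$\pi\big((1-1_E)F\big)\le\pi(F).\tag{7}$$
It suffices to bound the left side by $\prod\|f_j\|$ when $F=f_1\otimes\cdots\otimes f_d$ has simple factors.

Choose uniformly distributed functions $\xi_j:[0,1]\to\mathbf Z/m\mathbf Z$, with $\xi_j$ independent of $(f_j,1_{E_j})$. For $i\in(\mathbf Z/m\mathbf Z)^d$, with $i_{d+1}=i_1$, let $f_{j,i}(t_j)$ equal $f_j(t_j)$ where
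$$i_j-1_{E_j}(t_j)\,i_{j+1}=\xi_j(t_j),\tag{8}$$
and zero elsewhere. By divisibility, $\|f_{j,i}\|^q=\|f_j\|^q/m$. Hence $F_m=\sum_if_{1,i}\otimes\cdots\otimes f_{d,i}$ satisfies $\pi(F_m)\le\prod\|f_j\|$.

The value $F_m(t)$ is $F(t)$ times the number of solutions $i$ of the $d$ equations (8). If $t\notin E$, one equation determines some $i_j$, and the others then determine $i_{j-1},i_{j-2},\dots$ cyclically. So there is exactly one solution. If $t\in E$, there are $m$ solutions when $\sum_j\xi_j(t_j)=0$ and none otherwise. Therefore
$$\|F_m-(1-1_E)F\|_q^q=m^{q-1}\|1_EF\|_q^q\to0\qquad(m\to\infty).$$
By (6), this proves (7).

Repeating (7) gives $\pi(1_SF)\le\pi(F)$ whenever $1_S$ is a step function. Write $G=hF$ with a step function $|h|\le1$, and expand it in binary as $h=\sum_{r\ge1}2^{-r}(1_{S_r}-1_{S_r'})$. The series converges uniformly, so (6) gives $\pi(G)^q\le2\sum_r2^{-rq}\pi(F)^q$. ■

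Following Fremlin's construction for Banach lattices [3], let $W$ be the space of measurable $F$ on $[0,1]^d$ for which
$$\|F\|_W^q:=\inf\Big\{\sum_{i=1}^\infty\prod_j\|f_{j,i}\|_{X_j}^q:\ |F|\le\sum_{i=1}^\infty f_{1,i}\otimes\cdots\otimes f_{d,i}\ \text{a.e.}\Big\}$$
is finite. Here the $f_{j,i}$ are nonnegative simple functions.

**Theorem 4.** *Let $X_1,\dots,X_d$ be divisible. Then $X_1\otimes_q\cdots\otimes_qX_d\ne\{0\}$ if and only if there is a constant $C$ such that*
$$\|f_1\otimes\cdots\otimes f_d\|_{q,\infty}\le C\prod_j\|f_j\|_{X_j}\quad\text{for all simple }f_j.\tag{9}$$
*In that case $W$ is a $q$-quasi-Banach lattice contained in $L_{q,\infty}([0,1]^d)$, and the identity on step functions extends to an isomorphism*
$$X_1\otimes_q\cdots\otimes_qX_d\cong W.$$

**Proof.** If (9) holds, then $\pi(1)\ge1/C$. Conversely, suppose the tensor product is nonzero. Then $\gamma>0$ by (6). We use random translations, as in Stein's maximal principle [13].

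Let $F$ be a step function, and let $S=\{|F|>\lambda\}$ have positive measure. Take $M=\lceil1/|S|\rceil\le2/|S|$ independent random translates of $S$ modulo $1$. The expected uncovered measure is $(1-|S|)^M\le1/e$. Fix translates that leave at most $1/e$ uncovered, and partition their union into $M$ subsets, one in each translate, whose indicators are step functions. Since $\pi$ is translation invariant, (6) and Lemma 6 give
$$\gamma\le\gamma/e+MC_q\lambda^{-q}\pi(F)^q.$$
Thus $\gamma\lambda^q|S|\lesssim\pi(F)^q$, which implies (9).

Now assume (9). Countable subadditivity of (1) gives $\|F\|_{q,\infty}\le C\|F\|_W$. The functional $\|\cdot\|_W^q$ is monotone and countably subadditive, so $W$ is complete. For step functions, $\|F\|_W\le\pi(F)\le\|F\|_q$. Hence $L_q$ embeds in $W$, and every bounded function is a $W$-limit of step functions.

Let $F\in W$ have a majorant $\sum_iF_i$ of finite cost $\Gamma$, where $F_i=f_{1,i}\otimes\cdots\otimes f_{d,i}$. Put
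$$G_n=(\operatorname{sgn}F)\min\Big(|F|,\sum_{i\le n}F_i\Big).$$
These functions are bounded, and $|F-G_n|\le\sum_{i>n}F_i$. So step functions are dense in $W$.

If $F$ is itself a step function, so is $G_n$, and Lemma 6 gives $\pi(G_n)^q\le C_q\Gamma$. Moreover $G_n\to F$ in $L_q$. By (6), $\pi(F)^q\le C_q\|F\|_W^q$. The two quasi-norms are therefore equivalent on a common dense subspace. ■

**Theorem 5.** *Let $X_j=L_{q,s_j}^\circ$, where $q\le s_j\le\infty$.*

(i) *If $\Theta\le1$, then $X_1\otimes_q\cdots\otimes_qX_d$ is the function lattice $W$, and its quasi-norm is a cross-norm up to constants.*

(ii) *If $\Theta>1$, then $X_1\otimes_q\cdots\otimes_qX_d=\{0\}$. Thus every bounded $d$-linear map from $X_1\times\cdots\times X_d$ into a $q$-quasi-Banach space is zero.*

**Proof.** Part (i) follows from Lemma 2, Theorem 4 and Theorem 2(i). For (ii), apply Lemma 4 with $\varepsilon=\frac12$ and identify the points of $\Omega_n$ with intervals of equal length. By (6), $\gamma\le Cn^{1-\Theta}+\gamma/2$ for every $n$. Hence $\gamma=0$, and (6) shows that $\pi$ vanishes on all step functions. ■

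**Remark 2.** For $q<s<\infty$, the $d$th tensor power of $L_{q,s}([0,1])$ vanishes exactly when $d>s/(s-q)$. For instance, $L_{q,2q}$ has a nonzero tensor square and a zero tensor cube. It also follows that every continuous associative multiplication on $L_{q,s}([0,1])$, $q<s<\infty$, is nilpotent.

**Remark 3.** The restriction $q<1$ enters Lemmas 4 and 6 through the factors $b^{q-1}$ and $m^{q-1}$. Projective tensor products of Banach function spaces need not be lattices. For example, triangular truncation is unbounded on the projective tensor square of $L_2$; see [8].
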